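\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\Ex}{\mathbb E}
\newcommand{\bx}{\mathbf x}
\newcommand{\bn}{\mathbf n}

\begin{document}

\title{The Exponent of a Polarizing Matrix of Bounded Width: A Two-Thirds Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Kronecker product never has a larger exponent than its best component. Exponent $1-\epsilon$ therefore requires a component of size exponential in $1/\epsilon$, whose generic processing cost is doubly exponential. We determine how much of this cost is necessary for decoders that work on a tree. The width of a binary polarizing matrix is the number of state bits needed to realize all of its nested linear codes on one common tree. We prove that the smallest gap between the exponent and one at width $w$ is $w^{-2/3}$, up to powers of $\log w$. The matrices attaining this law are explicit and come from a staggered variant of the Kronecker product. On symmetric binary-input channels they give capacity-achieving polar codes with block error probability at most $2^{-N^{1-\epsilon}}$ for large $N$, under exact successive cancellation decoding with $\exp(\epsilon^{-3/2+o(1)})N\log N$ arithmetic operations.
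\end{abstract}

\begin{IEEEkeywords}
Polar codes, partial distances, exponent, Kronecker product, trellis complexity, tree realizations.
\end{IEEEkeywords}

\section{Introduction}

Polar codes \cite{Arikan} achieve the capacity of symmetric binary-input discrete memoryless channels (BI-DMCs) under successive cancellation (SC) decoding. At length $N$, their error probability is roughly $2^{-N^{E}}$, where $E$ is the exponent of the polarizing matrix. Ar{\i}kan's matrix has $E=1/2$ \cite{AT}. Korada \emph{et al.} \cite{KSU} expressed $E$ through partial distances and showed that it approaches one for suitable large matrices.

A large matrix is useful only if it has enough structure to be decoded. Lee and Yang \cite{LY} studied the most natural structure, the Kronecker product, and found that it averages the exponents of its components. To reach exponent $1-\epsilon$, some component must then have size $l\ge e^{1/(3\epsilon)}$, and processing it by enumeration takes about $2^l$ operations. Recursive trellis processing \cite{Trifonov} is cheaper when the codes spanned by the last rows have small state spaces. Convolutional polar codes \cite{FHP,Morozov} have small state spaces, and exponents above $1/2$ but bounded away from one have been reported for them. Nearly exponential error decay can also be obtained by concatenation \cite{BJE}, with a different decoder.

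We ask for the best exponent allowed by a given state complexity. Let $E^*(w)$ be the supremum of the exponents of binary matrices, of any size, whose nested codes need at most $w$ state bits on a common tree. We prove that, for $w\ge2$,
\[
\frac{c}{w^{2/3}(\ln w)^{5/3}}\le 1-E^*(w)\le\frac{C(\ln w)^9}{w^{2/3}}.
\]
The main contribution is the construction behind the right inequality. The left inequality shows that it is optimal up to logarithmic factors.

The construction repeatedly combines several copies of a matrix by small Reed--Solomon transforms, after delaying their symbols by different amounts. Reed--Solomon kernels were studied by Mori and Tanaka \cite{MT}, and Hassani and Urbanke \cite{HU} used Reed--Solomon codes across staggered polar blocks to obtain universality. Our routing of symbols borrows from the sorting networks of \cite{AKS,Paterson}, in which extreme items move up a tree while the others move down. It lets $n$ successive products lose only a factor polynomial in $n$ in the geometric mean of the partial distances, relative to the size. An $n$-fold Kronecker power loses a factor exponential in $n$.

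Section II fixes the notation and defines the width. Section III develops the staggered product and the estimates needed for both bounds. The main theorems are proved in Section IV and applied to code design in Section V. Section VI concludes the paper.

\section{Preliminaries}

\subsection{Basic Notation and Definitions}

The letters $c,C$ denote positive absolute constants, which may change between occurrences. We write $[l]=\{1,\ldots,l\}$, and $d(\bx,\cC)$ for the Hamming distance from a vector to a code. For a linear code $\cC$ and a set $B$ of coordinates, $\cC|_B$ is the restriction of $\cC$ to $B$, and $\cC(B)$ is the subcode supported in $B$. The \emph{state dimension} of $B$ is
\begin{align*}
\lambda_{\cC}(B)&\triangleq\dim\cC|_B-\dim\cC(B)\\
&=\dim\cC-\dim\cC(B)-\dim\cC(B^{\rm c}).
\end{align*}
It is invariant under complementation and subadditive on disjoint unions. If $B\subset A$, it does not increase when $\cC$ is replaced by $\cC|_A$ or $\cC(A)$.

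\subsection{Exponent and Width of a Polarizing Matrix}

Let $G$ be an invertible binary matrix with rows $\mathbf g_1,\ldots,\mathbf g_l$, where $l\ge2$. Put $\cC_i=\langle\mathbf g_i,\ldots,\mathbf g_l\rangle$ and $\cC_{l+1}=\{\mathbf0\}$.

\begin{definition}[\cite{KSU}]
The partial distances and the exponent of $G$ are
\[
D_{G,i}\triangleq d(\mathbf g_i,\cC_{i+1}),\qquad
E(G)\triangleq\frac1l\sum_{i=1}^l\log_lD_{G,i}.
\]
\end{definition}

Thus $D_{G,i}$ is the least weight of a vector $\bx$ for which the first nonzero entry of $\bx G^{-1}$ is the $i$th. This is a system of $i$ linear equations, so $D_{G,i}\le i$. Since $\ln l-(\ln l!)/l$ is increasing and exceeds $1/3$ at $l=2$,
\begin{equation}\label{trivial}
1-E(G)\ge\frac1{3\ln l}.
\end{equation}

\begin{theorem}[\cite{KSU}]\label{ksu}
Let $0<\beta<E(G)$. On any symmetric BI-DMC and at any fixed rate below capacity, the polar code of length $N=l^n$ constructed from $G^{\otimes n}$ has SC block error probability at most $2^{-N^\beta}$ for all large $n$.
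\end{theorem}

\begin{theorem}[\cite{LY}]\label{ly}
For polarizing matrices $A$ and $B$ of sizes $l_1$ and $l_2$,
\[
E(A\otimes B)=\frac{E(A)\ln l_1+E(B)\ln l_2}{\ln l_1+\ln l_2}.
\]
\end{theorem}

Consider a rooted binary tree whose leaves are the coordinates, and identify each node with the set of leaves below it. A minimal realization of $\cC$ on this tree has $2^{\lambda_{\cC}(B)}$ states on the edge above $B$ \cite{Forney,Kashyap}.

\begin{definition}
The matrix $G$ has width at most $w$ if there is a binary tree with leaf set $[l]$ such that $\lambda_{\cC_i}(B)\le w$ for every node $B$ and every $i$.
\end{definition}

The next lemma is the usual recursive trellis computation; see \cite{Trifonov}.

\begin{lemma}\label{processing}
If $G$ has width at most $w$, exact SC decoding of $G^{\otimes n}$ takes $O(l4^wN\log N)$ arithmetic operations on likelihoods, where $N=l^n$.
\end{lemma}
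\begin{IEEEproof}
Each of the $2l$ metrics needed for one copy of $G$ has the form $\sum_{\bx\in\cC}\prod_jp_j(x_j)$ with $\cC=\cC_{i+1}$. For a node $B$ and a coset $S\in\cC|_B/\cC(B)$, let $F_B(S)=\sum_{\bx\in S}\prod_{j\in B}p_j(x_j)$. If $B$ has children $B',B''$, then $F_B(S)$ is the sum of $F_{B'}(S')F_{B''}(S'')$ over the pairs with $S'\times S''\subset S$. There are at most $4^w$ pairs in all, so one metric costs $O(l4^w)$ operations. The decoder processes $nN/l$ copies of $G$.
\end{IEEEproof}

\section{Staggered Products and Coset Weights}

\subsection{The Staggered Product}

Fix positive integers $P$ and $M$, and put $k=6P+2$. Let $q$ be the least power of two with $q>M$.

\begin{definition}\label{network}
A network is a finite directed multigraph with the following data.
\begin{itemize}
\item[i)] Each vertex $v$ has a period $T_v\in\{1,\frac12,\frac14,\ldots\}$. Periods of adjacent vertices differ by a factor of at most two.
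\item[ii)] At most $P$ edges leave each vertex. They are ordered and have ranks $\pi_e=0,1,\ldots$.
\item[iii)] Each edge $e$ from $a$ to $b$ has a size $s_e$, a positive multiple of $2k$, and a rate $s_e/T_a$. At each vertex the total incoming and outgoing rates are equal.
\item[iv)] The sum $s_v$ of the sizes of the edges leaving $v$ is at most $M$.
\end{itemize}
\end{definition}

The \emph{slots} $0,\ldots,s_v-1$ of $v$ are divided among its outgoing edges in consecutive runs of lengths $s_e$, in order of rank. A \emph{packet} is a pair $(v,t)$ with time $t\in T_v\mathbb Z$.

An invertible matrix $A$ over $\mathbb F_q$ is \emph{scheduled} if its rows are assigned to packets, those in $(v,t)$ filling an initial segment of the slots of $v$. Rows are listed packet by packet in nondecreasing time, and by slot within a packet. The entries of $\bx A^{-1}$, called the \emph{symbols} of $\bx$, are assigned in the same way.

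\begin{definition}
The staggered product $\mathcal S(A)$ is the scheduled matrix, $k$ times as large as $A$, for which the symbols of $\bx=[\bx^1,\ldots,\bx^k]$ are computed as follows. First compute the symbols of each $\bx^\beta$ with respect to $A$. Send the symbol of $(a,t)$ in position $i\in\{0,\ldots,s_e-1\}$ of an edge $e$ from $a$ to $b$ to the new packet $(b,t')$, where
\begin{equation}\label{route}
t'=kt+6M\pi_eT_a+iT_b.
\end{equation}
If a new packet receives $y_1,\ldots,y_s$, its symbols are
\begin{equation}\label{vdm}
\sum_{j=1}^s\alpha_j^{\,i}y_j,\qquad i=0,\ldots,s-1,
\end{equation}
where $\alpha_1,\ldots,\alpha_M$ are fixed distinct nonzero elements of $\mathbb F_q$.
\end{definition}

Put $\nu_e=kT_a/T_b\in\{k/2,k,2k\}$. In (\ref{route}), $t'$ is a multiple of $T_b$ and determines $i$ modulo $\nu_e$, and $i$ then determines $t$. So a packet of $b$ receives at most $k\sum_{e\to b}s_e/\nu_e=s_b$ symbols, and $\mathcal S(A)$ is well defined. Also,
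\begin{equation}\label{delay}
kt\le t'<kt+6MPT_a.
\end{equation}
The Vandermonde map (\ref{vdm}) is invertible. If its input has weight $\omega\ge1$, one of its first $\omega$ outputs is nonzero. If each new packet received instead the $k$ copies of a single symbol, we would obtain a Kronecker product with a Reed--Solomon kernel.

Write $(a',t_1)\prec(a,t_2)$ if either $a'=a$ and $t_1<t_2$, or
\begin{equation}\label{far}
t_2-t_1\ge M(T_a+T_{a'}).
\end{equation}
This relation is transitive and implies $t_1<t_2$.

A \emph{profile} is an integer vector $\bn=(n_v)$ with $0\le n_v\le s_v$. The first $n_v$ slots of $v$ are called \emph{occupied} and the others \emph{vacant}. Let $n_e$ be the number of occupied slots of an edge $e$. The profile \emph{covers} $\bx$ if every $\prec$-minimal nonzero packet of $\bx$ has a nonzero symbol in an occupied slot. The full profile covers every vector, and the zero profile covers $\mathbf0$.

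\begin{lemma}\label{cover}
For $1\le\beta\le k$, let $\bn^\beta$ cover $\bx^\beta$ with respect to $A$, and let its entries be multiples of $2k$. Then
\begin{equation}\label{newprofile}
n'_b\triangleq\sum_{\beta=1}^k\sum_{e\to b}n_e^\beta/\nu_e
\end{equation}
defines a profile covering $[\bx^1,\ldots,\bx^k]$ with respect to $\mathcal S(A)$.
\end{lemma}
\begin{IEEEproof}
Let $(b,t_2')$ be a minimal nonzero new packet. Since $\nu_e$ divides $n_e^\beta$, at most $n_b'$ of its inputs come from occupied slots. It suffices to show that the other inputs vanish.

Suppose that a nonzero input comes from a vacant slot of $(a,t_2)$ in copy $\beta$. That copy has a nonzero symbol in an occupied slot of some packet $(a',t_1)\preceq(a,t_2)$. This symbol is sent to a packet $(b',t_1')$, which is nonzero because (\ref{vdm}) is invertible.

Case 1) $a'=a$: Here $t_1\le t_2$, and the occupied slot precedes the vacant one. If they belong to the same edge, then $b'=b$ and $t_1'<t_2'$. Otherwise their edges have different ranks, and
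\[
t_2'-t_1'\ge6MT_a-MT_{b'}\ge4MT_a\ge M(T_b+T_{b'}).
\]

Case 2) $a'\ne a$: By (\ref{delay}) and (\ref{far}),
\[
t_2'-t_1'\ge(k-6P)M(T_a+T_{a'})\ge M(T_b+T_{b'}).
\]

In both cases $(b',t_1')\prec(b,t_2')$, contradicting minimality.
\end{IEEEproof}

Let $A_0$ be the identity matrix whose rows fill all packets with $0\le t<M$, and put $A_{j+1}=\mathcal S(A_j)$. The coordinates of $A_n$ split into $k^{n-j}$ \emph{blocks of stage $j$}, one for each copy of $A_j$. Let $G_n$ be the binary matrix obtained from $A_n$ by expanding each coordinate and each symbol in a basis of $\mathbb F_q$ over $\mathbb F_2$.

\begin{lemma}\label{width}
If the network has $V$ vertices, then $G_n$ has width at most $kVM(M+1)\log_2q$. The fraction of its rows assigned to a vertex $v$ is at most $3(s_v/T_v)/\sum_a(s_a/T_a)$.
\end{lemma}
\begin{IEEEproof}
Follow the symbols of a packet $(v,t)$ of stage $j$ through the later stages, dividing times by $k$ at each stage. Periods at most double in one step. By (\ref{delay}) and
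\[
6MPT_v\sum_{i\ge1}2^{i-1}k^{-i}=MT_v,
\]
every packet reached has rescaled time in $[t,t+MT_v]$.

Fix $\cC_i$ and a block $B$ of stage $j$. Let $\tau$ be the time of row $i$ divided by $k^{n-j}$. If $t+MT_v<\tau$, all final packets reached from $(v,t)$ vanish on $\cC_i$. Inverting (\ref{vdm}) stage by stage shows that $(v,t)$ vanishes on $\cC_i$ too. On the other hand, a vector supported in $B$ belongs to $\cC_i$ if its stage-$j$ symbols vanish at all times $t\le\tau$. Only $M+1$ packets per vertex remain, so
\[
\lambda_{\cC_i}(B)\le VM(M+1)\log_2q.
\]
The same bound holds for every subset of a block of stage zero, where the symbols are the coordinates themselves. Refine the hierarchy of blocks to a binary tree. Each node is such a subset or a union of at most $k$ blocks, which proves the first claim.

All final times lie in $[0,2Mk^n]$, so $v$ holds at most $3Mk^ns_v/T_v$ symbols. The total is $Mk^n\sum_as_a/T_a$.
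\end{IEEEproof}

\subsection{A Network with Small Rounding Loss}

To iterate Lemma \ref{cover}, we must round each $n_b'$ up to a multiple of $2k$. We now build a network whose slots have prices, such that moving occupancy to cheaper slots pays for nearly all of this rounding. For an integer $h\ge2$, set
\begin{gather*}
P=2h+1,\qquad k=6P+2,\qquad W=12k+2,\\
m=80kW^3,\qquad M=11m2^h,\qquad Z=3h.
\end{gather*}

The vertices form \emph{zones} $0,\ldots,Z$. Zone $i$ is a complete binary tree of height $h$ with root $o_i$, and its vertices have period $2^{-i}$. Give a vertex $v$ of height $j$ in zone $i$ an interval $I_v$ of length $j2^jW^i/(h2^h)$. The root receives $[W^i,2W^i]$. The intervals of the left and right children of $v$ lie at the two ends of $I_v$, leaving a gap of length
\begin{equation}\label{gap}
2^{j-h}W^i/h.
\end{equation}

The edges are defined by directed cycles, each with a rate and a price. Let $v$ be a vertex of zone $i$.
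\begin{itemize}
\item For each proper ancestor $a$ of $v$, of height $j$, there are two edges from $v$ to $a$, the \emph{lower lane} and the \emph{upper lane}. Each is completed to a cycle by the tree path from $a$ down to $v$. Both cycles have rate $m2^{h-j+i}$. Their prices are $\min I_v$ and $\max I_v$, respectively.
\item If $i\ge1$, there is an \emph{exit lane} from $v$ to $o_{i-1}$. It is completed to a cycle by an edge from $o_{i-1}$ to $o_i$ and the tree path down to $v$. This cycle has rate $m2^{i-1}$ and price $\min I_v$.
\end{itemize}
Edges other than lanes are shared between cycles. The rate of an edge is the sum of the rates of its cycles. The edges leaving a vertex are ranked as follows, omitting those which do not exist:
\begin{enumerate}
\item the exit lane;
\item the lower lanes, farthest ancestor first;
\item the edge to the left child, then to the right child;
\item the upper lanes, nearest ancestor first;
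\item the edge from $o_i$ to $o_{i+1}$.
\end{enumerate}

This is a network in the sense of Definition \ref{network}. Rates are conserved, out-degrees are at most $2h+1$, and sizes are multiples of $m/2$, hence of $2k$. At a vertex of height $j$, cycles of the first kind contribute at least $m2^h$ to $s_v$ and at most $2\cdot2^{j+1}\sum_{j'\ge j}m2^{h-j'}\le8m2^h$. Cycles of the second kind contribute at most $3m2^h$. Thus
\begin{equation}\label{sizes}
m2^h\le s_v\le M.
\end{equation}

A cycle of rate $\rho$ through $v$ gives its price to $\rho T_v$ slots of the edge by which it leaves $v$. Arrange the slots of each edge by increasing price. By the ranking above, prices are then nondecreasing along all slots of $v$. Define
\[
\Phi(\bn)\triangleq\sum_v\frac1{T_v}\sum_{j<n_v}(\text{price of slot $j$ of $v$}),
\]
and put $u_i=(2W)^i$. An occupied slot in zone $i$ contributes between $u_i$ and $2u_i$ to $\Phi$, except that a slot of the edge from $o_i$ to $o_{i+1}$ contributes between $Wu_i$ and $2Wu_i$.

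\begin{lemma}\label{rounding}
Let $\bn^1,\ldots,\bn^k$ be profiles with entries divisible by $2k$, and let $\bar\Phi$ be the average of the $\Phi(\bn^\beta)$. Let $\bn''$ be obtained from (\ref{newprofile}) by rounding every entry up to a multiple of $2k$. Then
\[
\Phi(\bn'')\le(1+4^{-h})\bar\Phi+m.
\]
\end{lemma}
\begin{IEEEproof}
Consider the slots, in all $k$ copies, of the edges entering $b$. Give such a slot mass $1/(kT_a)$, where $a$ is the tail of its edge. Each cycle through $b$ enters and leaves once. Hence this incoming mass has the same price distribution as the slots of $b$, taken with mass $1/T_b$ each. Its occupied part has mass $n_b'/T_b$.

Let $\Gamma_b\ge0$ be the total price of the occupied part minus that of the cheapest part of equal mass. Then
\begin{equation}\label{gain}
\Phi(\bn')=\bar\Phi-\sum_b\Gamma_b.
\end{equation}
If an occupied mass $\mu$ is priced at least $\gamma$ above a vacant mass $\mu$, exchanging them shows that $\Gamma_b\ge\mu\gamma$.

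Call $b$ \emph{partial} if it has both an occupied and a vacant incoming slot. Only partial vertices are rounded. In zone $i$, rounding costs at most $4kWu_i$ at the root and $4ku_i$ at any other vertex. Call zone $i$ \emph{active} if $i=0$, or if one of its exit lanes is fully occupied in some copy. Exit lanes are ranked first, so a zone with an occupied slot on any other outgoing edge is active. We pay for the rounding in three steps, each using at most a third of any $\Gamma_b$.

Step 1) \emph{Vertices other than roots.} Call a vertex \emph{live} if it has a partial proper descendant in its zone, and \emph{branching} if both of its children are live. Let $b$ be a branching vertex of height $j$ in zone $i$.

Take a partial vertex $a$ strictly below the right child of $b$. An occupied slot enters $a$ from a vertex $v$ which is its parent or one of its descendants. In either case $v$ lies in the right subtree of $b$, and its lower lane to $b$ precedes that slot. This lane is therefore fully occupied in some copy. In the same way, a vacant slot entering a partial vertex on the left yields a wholly vacant upper lane from the left subtree to $b$. Both lanes have mass $m2^{h-j+i}/k$. By (\ref{gap}),
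\[
\Gamma_b\ge\frac{mu_i}{kh}\ge24khu_i.
\]

Suppose that zone $i$ has a partial vertex other than its root. Then it is active. If it has $B$ branching vertices, its live vertices form a tree with $B+1$ leaves, and so number at most $h(B+1)$. Every partial vertex other than the root is a child of a live one. Their rounding thus costs at most $8kh(B+1)u_i$. The branching vertices pay for all but $8khu_i$, which we charge to zone $i$.

Step 2) \emph{Roots.} Let $o_i$ be partial. If zone $i$ or zone $i-1$ is active, charge the cost to that zone. Otherwise all occupied mass entering $o_i$ comes from exit lanes of zone $i+1$, and has price at least $W^{i+1}$. Moreover,
\[
1\le n'_{o_i}\le(2^{h+1}-1)m.
\]
At least $2(2^{h+1}-2)m$ slots of $o_i$ have price at most $2W^i$. Only such slots are occupied after rounding, so the cost is at most $4ku_i$, while $\Gamma_{o_i}\ge(W-2)u_i=12ku_i$.

Step 3) \emph{Active zones.} The charge to an active zone $i$ is at most
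\[
(8kh+4kW+8kW^2)u_i\le10kW^2u_i.
\]
For $i=0$ this is at most $m$. Let $i\ge1$, and suppose that some upper lane entering $o_{i-1}$ is wholly vacant in some copy. Exchange it with a fully occupied exit lane of zone $i$. Both have mass $m2^{i-1}/k$, and their prices differ by at least $W^i/2$. Thus
\[
\Gamma_{o_{i-1}}\ge\frac{mu_i}{4k}\ge30kW^2u_i,
\]
which pays the charge.

If there is no such lane, then in every copy each leaf of zone $i-1$ has an occupied slot on its last edge. Its lower lane to its parent is then fully occupied, so
\[
\bar\Phi\ge2^h\cdot m2^{h-1}u_{i-1}=4^h\cdot20kW^2u_i.
\]
The $u_i$ of the zones in this last case sum to at most twice the largest of them. Their charges therefore total at most $4^{-h}\bar\Phi$. Together with (\ref{gain}), this proves the lemma.
\end{IEEEproof}

\subsection{Coset Weights under Random Labels}

We turn to the estimates for the converse. In this subsection, $G$ is any matrix of width at most $w$, where $w\ge2$, and a tree witnessing this is fixed. A \emph{cluster} is a node of the tree, or a node with one of its proper descendants removed. Every cluster $A$ has $\lambda_{\cC_i}(A)\le2w$ for all $i$.

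\begin{lemma}\label{split}
A cluster $A$ with $|A|\ge2$ can be partitioned into at most five clusters of size at most $|A|/2$.
\end{lemma}
\begin{IEEEproof}
If $A$ is a node, take the lowest node $B\subset A$ with $|B|>|A|/2$. Use its two children and $A\setminus B$. Otherwise $A$ is the union of the subtrees hanging from a path. Choose one of them so that those above it and those below it each have total size at most $|A|/2$. These two groups are clusters. Split the chosen subtree as before, unless it is a leaf. Empty parts are discarded.
\end{IEEEproof}

For sufficiently large absolute constants $C_0$ and $C_1$, put
\begin{gather*}
\sigma=\lceil C_0(w\ln w)^{2/3}\rceil,\qquad\eta=1/\sigma,\\
r=\lceil C_1\ln\sigma\rceil,\qquad\delta=\eta/(60r).
\end{gather*}
Starting from $A=[l]$, we recursively define random integer labels $\xi^A$ on the coordinates of $A$. If $|A|<2^{8r}$, all labels are zero. Otherwise, $r$ rounds of Lemma \ref{split} divide $A$ into clusters $B$, and $8r$ further rounds divide each $B$ into clusters $J$. Singletons are left unchanged. For $x\in J\subset B$, set
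\[
\xi^B_x=z_J+\xi^J_x,\qquad\xi^A_x=z_B+\xi^B_x,
\]
where the recursion continues in $J$. All shifts $z$ are independent and distributed as $\mathrm{Bin}(2\sigma,1/2)-\sigma$. The labels have mean zero.

There are at most $5^r$ clusters $B$, each containing at most $5^{8r}$ clusters $J$. Also $|B|\le2^{-r}|A|$ and $|J|\le2^{-8r}|A|$. By concavity, the numbers $a_J=(|J|/|A|)^{1-\delta}$ satisfy
\begin{equation}\label{shares}
\begin{gathered}
\sum_Ja_J\le5^{9r\delta}\le e^{\eta/4},\\
\sum_{J\subset B}a_J\le2\cdot2^{-r/2},\qquad a_J\le2^{-4r}.
\end{gathered}
\end{equation}

Now fix a row index $i$. Put $\cP_A=\cC_i|_A$ and $\cK_A=\cC_{i+1}(A)$, so that $\dim\cP_A/\cK_A\le2w+1$. For $\theta\in\mathbb Z$, let $\rho_A(\theta)$ be the largest value of $d(\bx,\cK_A)$ over the vectors $\bx\in\cP_A$ supported on $\{\xi^A\le\theta\}$. Since $\bigoplus_B\cK_B\subset\cK_A$,
\begin{equation}\label{subadd}
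\rho_A(\theta)\le\sum_B\rho_B(\theta-z_B).
\end{equation}
In passing from $B$ to its parts, the threshold can usually be lowered by one.

\begin{lemma}\label{lowering}
There are variables $g_J(\theta)\in\{0,1\}$, determined by $\xi^B$ for $J\subset B$, such that
\begin{equation}\label{lowered}
\rho_B(\theta)\le\sum_{J\subset B}\rho_J(\theta-z_J-g_J(\theta)).
\end{equation}
The probabilities $p_J(\theta)=\Pr[g_J(\theta)=0]$ satisfy
\begin{equation}\label{badmass}
\sum_{J\subset A}a_J\sum_\theta p_J(\theta)\le11w\sqrt\eta.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $\cL\in\{\cP_B,\cK_B\}$, take the words of $\cL$ supported on $\{\xi^B\le\theta\}$ and restrict them to the level set $\{\xi^B=\theta\}$. Call the resulting codes $U_{\cP}\supset U_{\cK}$. Say that $J$ \emph{splits} a code $U$ if $U=U(J)\oplus U(B\setminus J)$. Put $g_J(\theta)=1$ exactly when $J$ splits both codes and $U_{\cP}(J)=U_{\cK}(J)$.

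Let $\bx\in\cP_B$ be supported on $\{\xi^B\le\theta\}$. For each $J$ with $g_J(\theta)=1$, some word of $\cK_B$ supported on this set agrees with $\bx$ on the level set inside $J$, and vanishes on the rest of the level set. Subtracting these words and restricting to each $J$ proves (\ref{lowered}).

Fix $J$ and $\cL$, and condition on all shifts except $z_J$. Let $f(x,y)$ be the dimension of the subcode of $\cL$ supported on
\[
\{j\in J:\xi^J_j\le x\}\cup\{j\in B\setminus J:\xi^B_j\le y\}.
\]
This function does not depend on $z_J$. Its mixed difference
\begin{align*}
\Delta(x,y)={}&f(x,y)-f(x-1,y)\\
&-f(x,y-1)+f(x-1,y-1)
\end{align*}
is nonnegative, by the dimension formula for a sum of subspaces. Its sum over $\mathbb Z^2$ is $\lambda_{\cL}(J)\le2w$. Furthermore,
\[
\Delta(\theta-z_J,\theta)=\lambda_{U_{\cL}}(J),
\]
which is zero exactly when $J$ splits $U_{\cL}$. No value of $z_J$ has probability above $\sqrt\eta$. Hence
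\begin{align*}
&\sum_\theta\Pr[J\text{ does not split }U_{\cL}]\\
&\qquad\le\sum_{x,y}\Delta(x,y)\Pr[z_J=y-x]\le2w\sqrt\eta.
\end{align*}
By (\ref{shares}), these failures contribute at most $8w\sqrt\eta$ to (\ref{badmass}).

The parts which split both codes give direct summands of both. So at most $\dim U_{\cP}-\dim U_{\cK}$ of them have $U_{\cP}(J)\ne U_{\cK}(J)$. Summed over $\theta$, this difference is $\dim\cP_B/\cK_B\le3w$. The remaining contribution is therefore at most $5^r\cdot3w\cdot2^{-4r}\le3w\sqrt\eta$.
\end{IEEEproof}

\begin{lemma}\label{radius}
For every $\theta\in\mathbb Z$, we have $\Ex\rho_{[l]}(\theta)\le6l^{1-\delta}e^{\eta\theta}$.
\end{lemma}
\begin{IEEEproof}
A shift $z$ satisfies $|\eta z|\le1$ and $\Ex e^{-\eta z}=\cosh(\eta/2)^{2\sigma}\le e^{\eta/4}$. Define
\[
(Q\phi)(\theta)=\frac{\Ex[e^{-\eta z}\phi(\theta-z)]}{\Ex e^{-\eta z}}.
\]
The operator $Q^j$ is convolution with a shifted binomial law having $2\sigma j$ trials and success probability in $[1/4,1/2]$. Its characteristic function has modulus at most $e^{-c\sigma j\omega^2}$ for $|\omega|\le\pi$. By Fourier inversion, its probabilities are at most $C\sqrt{\eta/j}$, and consecutive ones differ by at most $C\eta/j$.

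Put $S=140w\eta^{3/2}$. Let $\Psi$ be the class of functions
\[
\psi=1+\sum_{j\ge1}e^{-\eta j/8}Q^j\phi_j,
\]
where $\phi_j\ge0$ and $\sum_\theta\phi_j(\theta)\le S$. Summing the binomial estimates gives $\psi\le1+CS$ and $|\psi(\theta)-\psi(\theta-1)|\le CS\eta\ln\sigma$. Thus, for $C_0$ large enough,
\begin{equation}\label{smooth}
1\le\psi\le2,\qquad|\psi(\theta)-\psi(\theta-1)|\le\eta.
\end{equation}

Let $X_A(\theta)=\rho_A(\theta)/(2|A|^{1-\delta}e^{\eta\theta})$ and $\gamma=\eta/160$. We claim that there is a deterministic $\psi_A\in\Psi$ for which $R_A=\max(X_A-\psi_A,0)$ satisfies
\begin{equation}\label{induction}
\Ex R_A(\theta)^2\le\gamma^2\quad\text{for all }\theta.
\end{equation}
This gives $\Ex X_{[l]}(\theta)\le3$, as required.

If $|A|<2^{8r}$, then $\rho_A(\theta)\le|A|e^{\eta\theta}$ and $|A|^\delta\le2$, so $\psi_A=1$ works. Otherwise assume the claim for every $J$. By (\ref{smooth}), for $g\in\{0,1\}$,
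\begin{align*}
e^{-\eta g}X_J(x-g)\le{}&e^{-\eta}\psi_J(x-1)+3\eta(1-g)\\
&+R_J(x)+R_J(x-1).
\end{align*}
Denote the right side by $H_J$ when $x=\theta-z_B-z_J$ and $g=g_J(\theta-z_B)$. By (\ref{subadd}) and (\ref{lowered}),
\[
X_A(\theta)\le Y\triangleq\sum_B\sum_{J\subset B}a_Je^{-\eta(z_B+z_J)}H_J.
\]
The function $R_J$ is independent of both shifts, and $g_J$ is independent of $z_B$. Therefore
\begin{align*}
\Ex Y\le{}&e^{-\eta/2}\sum_Ja_J(Q^2\psi_J)(\theta-1)\\
&+11\eta\sum_Ja_J(Qp_J)(\theta)+20\gamma.
\end{align*}
The constant terms total at most $e^{-\eta/4}+20\gamma\le1$. It follows that $\Ex Y\le\psi_A(\theta)$, where $\psi_A$ is given by $\phi_{A,2}=0$ and
\begin{align*}
\phi_{A,1}(\theta)&=11\eta e^{\eta/8}\sum_Ja_Jp_J(\theta),\\
\phi_{A,j+2}(\theta)&=e^{-\eta/4}\sum_Ja_J\phi_{J,j}(\theta-1),\quad j\ge1.
\end{align*}
By (\ref{shares}) and (\ref{badmass}), $\psi_A\in\Psi$.

Finally, the terms of $Y$ belonging to different $B$ are independent, and $\Ex H_J^2\le C$. By (\ref{shares}),
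\[
\operatorname{Var}Y\le C\sum_B\Big(\sum_{J\subset B}a_J\Big)^2\le C2^{-r/2}\le\gamma^2
\]
for $C_1$ large enough. Since $R_A(\theta)\le|Y-\Ex Y|$, this proves (\ref{induction}).
\end{IEEEproof}

\section{Main Results}

\begin{theorem}\label{construction}
For every sufficiently large $h$, let $G=G_n$ be the matrix obtained by $n=4^h$ staggered products on the network of Section III-B. Its size $l$ satisfies $\ln l=4^h\ln k+O(h)$, its width is $O(h^{11}8^h)$, and
\[
E(G)\ge1-\frac{Ch}{\ln l}\ge1-Ch4^{-h}.
\]
\end{theorem}
\begin{IEEEproof}
We have $k=O(h)$, $M=O(h^42^h)$ and $V=O(h2^h)$. The width bound follows from Lemma \ref{width}. The size of $A_0$ is $M\sum_vs_v/T_v=2^{O(h)}$, which gives the estimate for $l$.

Fix a row assigned to a vertex of zone $i$, and a vector $\bx$ such that the first nonzero entry of $\bx G^{-1}$ is at this row. Let $f$ be the fraction of the $k^n$ blocks of stage zero on which $\bx$ is nonzero. The weight of $\bx$ is at least $fk^n$.

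Give these blocks the full profile and the others the zero profile. The potential of the full profile is
\[
\Phi_{\max}\le CW2^hMu_Z=2^{O(h)}u_Z.
\]
Apply Lemma \ref{cover} and round up, stage by stage. This produces a profile $\bn$ covering $\bx$. Applying Lemma \ref{rounding} to the average potential at each stage gives
\[
\Phi(\bn)\le(1+4^{-h})^n(f\Phi_{\max}+nm)\le3(f\Phi_{\max}+m4^h).
\]
The packet containing the chosen row has the least time among the nonzero packets, so it is $\prec$-minimal. Its vertex therefore has an occupied slot, and $\Phi(\bn)\ge u_i$.

For $i\ge h$ and $h$ large, $u_i\ge(2W)^h\ge6m4^h$. Hence $f\ge u_i/(6\Phi_{\max})$, and the partial distance $D$ of the row satisfies
\[
\ln D\ge n\ln k-(Z-i)\ln(2W)-O(h).
\]
For $i<h$ we use $D\ge1$. By Lemma \ref{width} and (\ref{sizes}), the fraction of rows in zone $i$ is at most $33\cdot2^{i-Z}$. Thus the average of $Z-i$ over all rows is $O(1)$, and the zones below $h$ contain a fraction $O(2^{h-Z})=O(1/n)$ of the rows. The average of $\ln D$ is therefore at least $n\ln k-O(h)=\ln l-O(h)$.
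\end{IEEEproof}

\noindent\textbf{Remark}: The construction is deterministic and takes time polynomial in $l$. Its gap $1-E(G)$ is within a factor $O(\log\log l)$ of the bound (\ref{trivial}), which holds for all matrices, while its width is only $(\log l)^{3/2+o(1)}$.

\begin{theorem}\label{converse}
Every invertible binary matrix $G$ of size $l\ge2$ and width at most $w$, where $w\ge2$, satisfies
\[
E(G)\le1-\frac{c}{w^{2/3}(\ln w)^{5/3}}.
\]
\end{theorem}
\begin{IEEEproof}
Use the labels $\xi=\xi^{[l]}$ of Section III-C, which are the same for all rows. Let $\theta_i$ be the least $\theta$ such that $\{\xi\le\theta\}$ supports a word of $\cC_i\setminus\cC_{i+1}$.

For any set $B$, the dimension of $\cC_i(B)$ falls from $|B|$ to zero in steps of at most one as $i$ increases. So exactly $|B|$ indices $i$ have a word of $\cC_i\setminus\cC_{i+1}$ supported in $B$. Taking $B=\{\xi\le\theta\}$ shows that $\theta_1,\ldots,\theta_l$ is a rearrangement of the labels. In particular,
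\begin{equation}\label{conservation}
\sum_{i=1}^l\Ex\theta_i=0.
\end{equation}

If $\theta_i\le\theta$, then the function $\rho_{[l]}$ for row $i$ has $\rho_{[l]}(\theta)=D_{G,i}$. By Lemma \ref{radius} and Markov's inequality,
\[
\Pr[\theta_i\le\theta]\le6l^{1-\delta}e^{\eta\theta}/D_{G,i}.
\]
Thus $Y_i=\eta\theta_i+\ln(6l^{1-\delta}/D_{G,i})$ satisfies $\Pr[Y_i\le y]\le e^y$ for all real $y$, and so $\Ex Y_i\ge-1$. Averaging over $i$ and using (\ref{conservation}), we obtain
\[
1-E(G)\ge\delta-\frac3{\ln l}.
\]
Adding nine times (\ref{trivial}) gives $1-E(G)\ge\delta/10$. The definition of $\delta$ now gives the theorem.
\end{IEEEproof}

\begin{corollary}\label{law}
For all $w\ge2$,
\[
\frac{c}{w^{2/3}(\ln w)^{5/3}}\le1-E^*(w)\le\frac{C(\ln w)^9}{w^{2/3}}.
\]
In particular, as $\epsilon\to0$, the least width of a binary matrix with exponent at least $1-\epsilon$ is $\epsilon^{-3/2+o(1)}$.
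\end{corollary}
\begin{IEEEproof}
The left inequality is Theorem \ref{converse}. For large $w$, take the largest $h$ for which the width bound in Theorem \ref{construction} is at most $w$. Then $h=O(\ln w)$ and $h4^{-h}=O(h^{25/3}w^{-2/3})$. Small $w$ are covered by enlarging $C$.
\end{IEEEproof}

\begin{corollary}\label{codes}
For every $0<\epsilon<1/2$, there is an explicit binary polarizing matrix with the following property. On any symmetric BI-DMC and at any fixed rate below capacity, its polar codes of sufficiently large length $N$ have block error probability at most $2^{-N^{1-\epsilon}}$ under exact SC decoding. The decoder uses
\[
\exp\!\big(O(\epsilon^{-3/2}\ln^{13}(1/\epsilon))\big)\,N\log N
\]
arithmetic operations.
\end{corollary}
\begin{IEEEproof}
Take the least admissible $h$ with $Ch4^{-h}<\epsilon$ in Theorem \ref{construction}. Then $4^h=O(\epsilon^{-1}\ln(1/\epsilon))$, so both the width and $\ln l$ are $O(\epsilon^{-3/2}\ln^{13}(1/\epsilon))$. Apply Theorem \ref{ksu} and Lemma \ref{processing}.
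\end{IEEEproof}

\section{Design Examples}

Suppose first that a target exponent $1-\epsilon$ is given. By Theorem \ref{ly} and (\ref{trivial}), any Kronecker product reaching it has a component of size at least $e^{1/(3\epsilon)}$. Table \ref{comparison} compares a component processed by enumeration with the one in Corollary \ref{codes}. The staggered component is somewhat larger than this minimum, but its cost has one exponential fewer.

\begin{table}[t]
\caption{Components with exponent $1-\epsilon$. The cost is the factor multiplying $N\log N$ in SC decoding.}
\label{comparison}
\centering
\begin{tabular}{|c||c|c|}
\hline
Component & $\ln(\text{size})$ & $\ln(\text{cost})$\\
\hline\hline
Processed by enumeration & $\Omega(1/\epsilon)$ & $e^{\Omega(1/\epsilon)}$\\
\hline
Staggered product & $\epsilon^{-1+o(1)}$ & $\epsilon^{-3/2+o(1)}$\\
\hline
\end{tabular}
\end{table}

Suppose next that the processing cost must be polynomial in the size of the matrix. Let $G$ be as in Theorem \ref{construction}, and take its first Kronecker power whose size $L$ satisfies $\ln L\ge h^{11}8^h$. By Lemma \ref{processing}, this power can be processed exactly with $L^{O(1)}$ operations. By Theorem \ref{ly}, its exponent is at least
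\[
1-(\log L)^{-2/3+o(1)}.
\]
With the same budget, components processed by enumeration have size $O(\log L)$. Their Kronecker products have exponent at most $1-\Omega(1/\log\log L)$.

These comparisons are asymptotic. The constants in Section III-B are large, and we make no claim about practical lengths.

\section{Conclusions}

Up to logarithmic factors, $\epsilon^{-3/2}$ state bits are necessary and sufficient for a binary polarizing matrix to have exponent $1-\epsilon$. The staggered product attains this bound, and its Kronecker powers give polar codes whose decoding cost is singly exponential in a power of $1/\epsilon$. The converse applies to linear kernels whose nested codes share one tree. It does not cover nonlinear kernels, trees which change from row to row, or arbitrary decoding algorithms. These cases and the exact power of the logarithm remain open.

\end{document}
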